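# M/M/1 Queues in Series with Non-preemptive Priority in Light Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract:** A series of $K$ identical exponential servers is studied, with two Poisson classes of customers, a common service rate and non-preemptive priority at every station. The load $\rho$ tends to 0 while the proportions of the classes stay fixed. It is shown that the order of the customers, followed from station to station, converges after rescaling to the totally asymmetric simple exclusion process. The difference between the mean delays of the two classes is then obtained to leading order when $K\to\infty$ at any rate. At a single station this difference is asymptotic to $\rho^2$ mean service times. When $K\rho^2\to\infty$, it is asymptotic to $\frac{2\pi}{3\sqrt3}\,\rho/\log(1/\rho)$ mean service times per station.

## 1. Introduction

A packet keeps its priority mark along its whole route, and a rush order stays urgent at every machine of a production line. What matters to such a customer is the time saved from end to end. This saving is usually estimated by treating the input of every station as Poisson and adding up the single-station results.

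At one lightly loaded station, the two familiar kinds of priority have very different strength. Let the mean service time be 1, the total load $\rho$ and the class-1 load $\rho_1$. The mean delay of class 2 exceeds that of class 1 by

$$\frac{\rho}{(1-\rho)(1-\rho_1)}\quad\text{with preemption},\qquad \frac{\rho^2}{(1-\rho)(1-\rho_1)}\quad\text{without preemption}.$$

The extra factor $\rho$ appears because overtaking without preemption needs three customers at the station. Is non-preemptive priority still weaker by a factor $\rho$ on a long route?

We show that in a long series of identical exponential stations in light traffic it is weaker only by a logarithm. The usual estimate of the saving is therefore too small by an unbounded factor. An overtaking saves one service time at first, but the two customers then drift apart, and the saving grows to a mean interarrival time $1/\rho$. On the other hand, three customers who have met will meet of order $\log(1/\rho)$ times, and only the first of these meetings changes their order.

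Cobham [2] found the mean delays at one station. Zhao and Hu [1] derived the joint generating function of the queue lengths for equal service rates, noted that the merged classes form an ordinary M/M/1 queue, and proposed using their formulas in communication networks. Zuk and Kirszenblat [3] obtained the joint distribution for any number of classes and servers. Stanford [4] computed interdeparture times of each class, and Reiman and Simon [5] developed light-traffic expansions for systems of fixed size. With preemption, class 1 remains Poisson along the line, and Martin and Prabhakar [6] describe the multi-class fixed points. Without preemption the class-1 stream is not autonomous, and we know of no earlier asymptotics for the class delays in a growing line of this kind. De Gier and Finn [7] impose exclusion dynamics as a scheduling rule inside one queue. Here the exclusion process arises as a limit, and it is distinct from the standard exclusion representation of unlabelled tandem queues. A logarithm of the same origin as ours is familiar from the physics of three-particle reactions [8].

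In this article the class labels are added as a complementary variable to the departure times of an ordinary tandem system. We find an exact formula for the meeting probability of three customers, deduce the exclusion limit (Theorem 1), and obtain the delay difference for $\rho\to0$ and $K\to\infty$ at any relative rate (Theorem 2).

## 2. System description

### 2.1 Model description

Every customer visits stations $1,2,\dots$ in turn. We make the following assumptions.

1. The two classes arrive at station 1 in independent Poisson streams of rates $\lambda_1,\lambda_2$.
2. All service times are independent and exponential with mean $1/\mu$.
3. Each station has one server and an infinite buffer. Class 1 has non-preemptive priority, and each class is served in order of arrival.

We choose the unit of time so that $\mu=1$. Put $\rho_i=\lambda_i/\mu$, $\rho=\rho_1+\rho_2\le1/2$ and $p=\rho_1/\rho$. The proportion $p\in(0,1)$ is fixed. Let $W_i$ be the stationary mean time that a class-$i$ customer spends in stations $1,\dots,K$, and let $\Delta_K=W_2-W_1$. We write

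$$\Lambda=\log\frac1\rho,\qquad \kappa=\frac{3\sqrt3}{4\pi},\qquad \gamma=\frac{\rho^2}{2\kappa\Lambda}=\frac{2\pi}{3\sqrt3}\,\frac{\rho^2}{\log(1/\rho)}.$$

Positive constants $c,C$ never depend on $\rho$ or $K$.

### 2.2 State-space description

Let $D_0(n)$, $n\in\mathbb Z$, be the arrival times, with a typical arrival at $D_0(0)=0$. Let $S_k(n)$ be the length of the $n$th service at station $k$. The departure times are the stationary solution of

$$D_k(n)=\max\{D_k(n-1),D_{k-1}(n)\}+S_k(n).\tag{1}$$

The customer who leaves at time $D_k(n)$ has *rank* $n$ after station $k$. Put $\eta_k(n)=1$ if this customer is of class 1, and $\eta_k(n)=0$ otherwise. The sequence $\eta_0$ is i.i.d. Bernoulli($p$) and independent of the array $D$. Each station empties infinitely often in the past, so $D$ and $\eta_0$ determine every $\eta_k$.

When service $n$ starts at station $k$, the customers who have arrived are those of input rank at most $n+w_k(n)$, where

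$$w_k(n)=\#\{m>n: D_{k-1}(m)<D_k(n-1)\}.$$

We call the pair of ranks $(n,n+1)$ *bond* $n$. It has a *triple* at station $k$ if $w_k(n)\ge1$, and $R_n$ denotes the set of such stations. The service rule gives three facts.

- **(a)** Ranks of class-1 customers never increase, and ranks of class-2 customers never decrease.
- **(b)** At station $k$, equally many customers cross bond $n$ in each direction, and this number is at most $w_k(n)$.
- **(c)** If $k\in R_n$ but $k\notin R_{n-1}\cup R_{n+1}$, station $k$ sorts the customers of ranks $n,n+1$, putting class 1 first.

Let $J_k(n)$ be the number of class-1 customers who cross bond $n$ in stations $1,\dots,k$, and let $J_k=J_k(0)$.

## 3. Stationary system description

### 3.1 Stationary state-change equations

Define the gaps $g_k(n)=D_k(n)-D_k(n-1)$ and the times $s_k(n)=D_k(n)-D_{k-1}(n)$. From (1),

$$g_k(n)=[g_{k-1}(n)-s_k(n-1)]^++S_k(n),\qquad s_k(n)=[s_k(n-1)-g_{k-1}(n)]^++S_k(n).\tag{2}$$

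We use Burke's theorem in the following form [9]. For every $k\ge0$ and every $a$, the variables

$$g_k(n)\ (n>a),\qquad s_j(a)\ (j>k),\qquad S_j(n)\ (j>k,\ n>a)$$

are independent and exponential, with rates $\rho$, $1-\rho$ and $1$ respectively. In particular the array $(g,s)$ is stationary in both indices. For $i\ge1$, the event $w_k(n)\ge i$ says that $s_k(n-1)>g_{k-1}(n)+\dots+g_{k-1}(n+i)$. Hence

$$P(w_k(n)\ge i)=\rho^{i+1}.\tag{3}$$

In a *window* of ranks $a,\dots,a+d$, the $d$ gaps form a stationary Markov chain in $k$. It is driven by the i.i.d. noise $(s_k(a),S_k(a+1),\dots,S_k(a+d))$. By (2), decreasing the initial gaps or increasing the times $s_k(a)$ decreases all later gaps and can only add triples.

Restarted from zero gaps, the window behaves like $d+1$ customers who enter an empty FCFS line together. The first has service rate $1-\rho$ and the others have rate 1. We call this the *packed system* and number its stations $0,1,2,\dots$.

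**Loss of memory.** Restart a window from zero gaps after station $k$, with the same noise. We claim that, for an absolute constant $c$,

$$P(\text{the true and restarted gaps differ at station }k+h)\le4\cdot2^de^{-c\rho^2h}.\tag{4}$$

By (1), for $a<n\le a+d$ the time $D_{k+h}(n)$ is a maximum of sums along lattice paths. These start either from some $D_j(a)$ with $j>k$, or from some $D_k(m)$ with $m>a$. The best path of the first kind gives at least $D_{k+h}(a)$ and does not involve the initial gaps. Paths of the second kind give at most $D_k(a+d)+G$, where $G$ is the largest sum of service times along a monotone path across the $d\times h$ rectangle. So the chains agree if

$$\sum_{m=1}^d g_k(a+m)+G\le\sum_{j=1}^h s_{k+j}(a).$$

Running a stationary window of load $\rho/2$ with the same service times shows that $G\le G'+G''$. Here $G'$ is a sum of $d$ independent exponentials of rate $\rho/2$, and $G''$ is a sum of $h$ independent exponentials of rate $1-\rho/2$. The mean of the right side above exceeds $EG''$ by at least $\rho h/2$. Failure thus requires that one of the two sums of $d$ terms exceeds $\rho h/8$, or that one of the two sums of $h$ terms deviates from its mean by $\rho h/8$. Chernoff's bound gives (4).

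Consequently, if $A$ depends on the window up to station $k$, and $B$ depends on its gaps at station $k+h$ and its later noise, then

$$P(A\cap B)\le P(A)P(B)+8\cdot2^de^{-c\rho^2h}.\tag{5}$$

**Renewal.** If $k\in R_n$, then (2) gives $g_k(n)=S_k(n)$ and $g_k(n+1)=S_k(n+1)$. So the window $n-1,n,n+1$ starts afresh as a packed system whose station 0 is $k$. Thus $R_n$ is a stationary renewal process of density $\rho^2$.

For the packed system of three customers, let $u(j)$ be the probability of a triple at station $j$. Let $q(j)$ be the probability of no triple at stations $1,\dots,j$. Put $U(m)=\sum_{j<m}u(j)$ and $Q(m)=\sum_{j<m}q(j)$. Decomposing according to the last triple gives

$$\sum_{j=0}^m u(j)q(m-j)=1,\qquad P(R_n\cap[1,m]\ne\emptyset)=\rho^2Q(m).\tag{6}$$

### 3.2 Solving the packed system

Consider $r\ge3$ packed customers, allowing also $\rho=0$. Put $\beta=\binom r2$ and $V(l)=\prod_{i<j}(l_i-l_j)$.

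We use the Gelfand–Tsetlin description of this system [10, Theorem 2.1 and Section 3]. The stations occupied at time $t$ have the law of $(\nu^1_1,\dots,\nu^r_r)$ in a random array of nonnegative integers $(\nu^i_j)_{1\le j\le i\le r}$ with $\nu^{i+1}_j\ge\nu^i_j\ge\nu^{i+1}_{j+1}$. With $l_i=\nu^r_i+r-i$, and with Frobenius' formula for the number of standard tableaux, the probability of an array is

$$t^{-\beta}\,V(l)\,e^{\rho t}(1-\rho)^{\nu^1_1}\prod_{i=1}^r\frac{e^{-t}t^{l_i}}{l_i!}.$$

Let $v_r(t)$ be the probability that the last three customers are at the same station at time $t$. Let $Y_1,Y_2,Y_3$ be independent Poisson variables with means $t,t,(1-\rho)t$. For $r=3$, the event fixes $\nu^1_1=\nu^2_2=l_3$ and leaves $l_1-l_2$ choices for $\nu^2_1$. Therefore

$$v_3(t)=t^{-3}E[(Y_1-Y_2)V(Y);\,Y_1>Y_2>Y_3].\tag{7}$$

For general $r$, the event fixes two of the $\beta$ entries outside row $r$. Each other entry has at most $l_1-l_r$ values, and $\nu^1_1\ge l_r$. Thus $v_r(t)\le t^{-\beta}E|Y_1-Y_3|^{2\beta-2}$. Applying also the Cauchy–Schwarz inequality to (7), we get for $t\ge1$

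$$v_3(t)\le C(t^{-1}+\rho^2),\qquad v_r(t)\le C_r\,t^{-1}(1+\rho^2t)^{\beta-1}.\tag{8}$$

Let $t\to\infty$ with $\rho^2t\to0$. By the central limit theorem with convergence of moments, $tv_3(t)$ tends to the expectation in (7) with independent standard normal variables $\zeta_i$ in place of $Y_i$. In polar coordinates $(y,\varphi)$ on the plane orthogonal to $(1,1,1)$, we have $\zeta_1-\zeta_2=\sqrt2\,y\sin\varphi$ and $V(\zeta)=y^3\sin(3\varphi)/\sqrt2$. Hence

$$tv_3(t)\to\frac1{2\pi}\int_0^\infty y^5e^{-y^2/2}dy\int_0^{\pi/3}\sin\varphi\sin3\varphi\,d\varphi=\frac{8}{2\pi}\cdot\frac{3\sqrt3}{16}=\kappa.\tag{9}$$

**From times to stations.** A meeting of the last three customers ends at rate at most 1, and at rate exactly $1-\rho$ if $r=3$. A meeting at station $j$ ends when customer $r-2$ leaves that station. This time lies between the sum of his own service times and the sum of all service times up to station $j$. So it lies in $[j/2,4rj]$ except with probability $Ce^{-cj}$. It follows that

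$$(1-\rho)\int_0^{m/2}v_3(t)\,dt-C\le U(m)\le\int_0^{12m}v_3(t)\,dt+C.$$

Use (9) for $t\le m/\log m$ and (8) for larger $t$. This gives

$$U(m)\sim\kappa\log m\qquad\text{when } m\to\infty,\ \rho^2m=o(\log m).\tag{10}$$

Summing the first identity in (6) gives $\sum_{i+j<m}u(i)q(j)=m$. As in the last-visit argument of Dvoretzky and Erdős [11], we deduce $U(m)Q(m)\ge m$ and $U(m')Q(m)\le m+m'$. Taking $m'=\lceil\varepsilon m\rceil$ and then $\varepsilon\to0$ shows that $Q(m)\sim m/(\kappa\log m)$. Since $Q$ is monotone, under the conditions of (10) we even have

$$Q(j)=\frac{j+o(m)}{\kappa\log m}\quad\text{uniformly for }0\le j\le m.\tag{11}$$

**The gap after a triple.** Let $G_i(j)$ be the departure time of customer $i$ from station $j$ in the packed system of three. Define

$$\Theta_j=G_3(j)-G_2(j),\qquad \theta(j)=E\Theta_j.$$

By monotonicity, $\Theta_j$ increases stochastically in $j$ and is dominated by an exponential variable of rate $\rho$. By the path formula and Doob's inequality, $\|G_i(j)-j\|_2\le C(\sqrt{j+1}+\rho j)$.

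For $\rho=0$, the variable $(G_i(j)-j)/\sqrt j$ converges in law to the largest coordinate under the density proportional to $V(x)^2e^{-|x|^2/2}$ on $\mathbb R^i$ [12, 13]. Writing $\chi_n$ for a chi variable with $n$ degrees of freedom, the limiting means for $i=2,3$ are

$$\frac{E\chi_3}{\sqrt2}=\frac2{\sqrt\pi},\qquad \sqrt{\frac23}\;E\chi_8\cdot\frac6\pi\int_0^{\pi/3}\cos\varphi\sin^23\varphi\,d\varphi=\frac{27}{8\sqrt\pi}.$$

Slowing the first customer to rate $1-\rho$ changes $EG_i(j)$ by $O(\rho j)$. Together with (4), these facts give, as $j\to\infty$,

$$\theta(j)\sim\frac{11}{8}\sqrt{\frac j\pi}\quad\text{if }\rho^2j\to0,\qquad \theta(j)\sim\frac1\rho\quad\text{if }\rho^2j\to\infty.\tag{12}$$

Since $\theta$ is nondecreasing and $\theta(0)=1$, we also have for all $j$

$$c\min(\sqrt{j+1},\rho^{-1})\le\theta(j)\le\|\Theta_j\|_2\le C\min(\sqrt{j+1},\rho^{-1}).\tag{13}$$

### 3.3 Triples at different bonds

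From now on $\rho\to0$. We use three scales,

$$m_0=\lceil\rho^{-2}\Lambda^{-14}\rceil,\qquad h_0=\lceil\rho^{-2}(\log\Lambda)^2\rceil,\qquad b=\lceil\rho^{-2}(\log\Lambda)^3\rceil.$$

Each satisfies the conditions of (10) and has logarithm asymptotic to $2\Lambda$.

First we show that, in a packed system of fixed size $r\ge3$,

$$P(\text{the last three customers meet at a station in }[m_0,2b])\to0.\tag{14}$$

By (8), the expected number of their meetings at stations in $[m_0,3b]$ is at most $C+\int_{m_0/2}^{12rb}v_r(t)\,dt\le(\log\Lambda)^C$. After a meeting, the last two gaps are fresh service times, and the later sojourn times of customer $r-2$ are at least his service times. By monotonicity, the conditional expected number of meetings within $b$ stations of the first is at least the value of $U(b)$ at $\rho=0$. This value is at least $c\Lambda$. So the probability in (14) is at most $(\log\Lambda)^C/(c\Lambda)$.

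Fix two bonds $n\ne n'$. Call $k$ a *switch* from $n$ to $n'$ if $k\in R_n$ and there is $k'\in R_{n'}\cap[k,k+2b]$ with no point of $R_n$ strictly between $k$ and $k'$. We claim that

$$P(k\text{ is a switch from }n\text{ to }n')=o(\gamma).\tag{15}$$

Suppose first that $k'\le k+2m_0$. Choose $i\in\{n',n'+1\}\setminus\{n,n+1\}$. The triple at $k'$ forces $g_{k'-1}(i)<s_{k'}(i-1)$. With (2) and the triple at $k$, this gives

$$g_{k-1}(i)<\sum_{j=k}^{k'}s_j(i-1)-\sum_{j=k}^{k'-1}S_j(i),\qquad g_{k-1}(n)+g_{k-1}(n+1)<s_k(n-1).$$

Outside an event of probability $Cm_0e^{-c\Lambda^2}$, the first right side is at most $\Lambda\sqrt{m_0}$ for all these $k'$, and the second is at most $\Lambda^2$. The three gaps are independent exponentials of rate $\rho$. So this case has probability at most

$$\rho\Lambda\sqrt{m_0}\,(\rho\Lambda^2)^2+Cm_0e^{-c\Lambda^2}=O(\rho^2\Lambda^{-2})=o(\gamma).$$

Suppose next that $k'>k+2m_0$. Then $k\in R_n$ and $R_n\cap(k,k+m_0]=\emptyset$, an event of probability $\rho^2q(m_0)\le\rho^2Q(m_0)/m_0=O(\gamma)$. Take a window containing both triples, and condition on it up to station $k+m_0$. Restarting it from zero gaps can only add triples. By (14), the conditional probability that $k'$ exists tends to 0 uniformly. This proves (15).

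Divide the stations into *blocks* $((i-1)b,ib]$, and let $I_i(n)$ indicate that block $i$ meets $R_n$. If two different bonds have triples within $2b$ stations of each other, a switch occurs. From (6), (11), (15) and (5), we obtain for fixed $n,n'$

$$\begin{aligned}
&EI_i(n)\sim\gamma b,\\
&E[I_i(n)I_{i'}(n')]=o(\gamma b)&&(n\ne n',\ |i-i'|\le1),\\
&E[I_i(n)I_{i'}(n')]\le C(\gamma b)^2&&(|i-i'|\ge2).
\end{aligned}\tag{16}$$

## 4. Performance evaluation

### 4.1 Order of the two classes of customers

In the totally asymmetric simple exclusion process (TASEP), each bond $n$ has an independent Poisson clock of rate 1. When it rings, a particle at $n+1$ moves to $n$ if $n$ is vacant. In other words, the bond is sorted.

Fix a window and $t>0$, and consider the $O(\Lambda)$ blocks up to station $t/\gamma$. Restart the window at the beginning of each block. The restarted pieces are independent. By (4), with probability tending to 1 they all agree with the true chain after the first $h_0$ stations of their blocks. By (6) and (11), the probability that the true window has a triple in one of these initial stretches is $O(h_0/b)=o(1)$.

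Place a point at time $\gamma ib$ on bond $n$ whenever $I_i(n)=1$. By (16) and the law of rare events, these point processes converge jointly to independent Poisson processes of rate 1. Moreover, with probability tending to 1, no block has triples at two different bonds of the window. By (c), a block with triples then sorts exactly one bond, because sorting a pair repeatedly is the same as sorting it once.

Given finitely many ranks, choose the window so wide that, with probability close to 1, it contains on each side of them a bond whose limiting clock is silent up to time $t$. By (b), nobody crosses a bond without triples. Between two such bonds, the labels and crossing counts are determined by $\eta_0$ and the finite sequence of sorted bonds, by the same rule as in TASEP. This proves the following theorem.

**Theorem 1:** Let $\eta_0$ be any sequence of class labels that is independent of the arrival and service times and whose law does not depend on $\rho$. As $\rho\to0$, the finite-dimensional distributions of

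$$\big(\eta_{\lfloor t/\gamma\rfloor}(n),\,J_{\lfloor t/\gamma\rfloor}(n)\big)_{t\ge0,\;n\in\mathbb Z},\qquad \gamma=\frac{2\pi}{3\sqrt3}\,\frac{\rho^2}{\log(1/\rho)},$$

converge to those of the occupation variables and currents of the rate-1 TASEP started from $\eta_0$. The station $\lfloor t/\gamma\rfloor$ may be replaced by any $K$ with $\gamma K\to t$.

### 4.2 Average delay and length of the two classes of customers

A class-1 customer who moves from rank $n$ to rank $n'\le n$ leaves station $K$ at time $D_K(n)-\sum_{m=n'}^{n-1}g_K(m+1)$. Assign each term of this sum to bond $m$. Then bond 0 receives $J_Kg_K(1)$ in total. By (b), class 2 loses the same amount at that bond. Stationarity in the rank and $E[D_K(0)-D_0(0)]=K/(1-\rho)$ now give

$$\Delta_K=\frac{E[J_Kg_K(1)]}{p(1-p)},\qquad W_1=\frac K{1-\rho}-(1-p)\Delta_K,\qquad W_2=\frac K{1-\rho}+p\Delta_K.\tag{17}$$

**A bound for the number of crossings.** Let $N_K$ be the number of blocks that meet $R_0\cap[1,K]$. Call $k\in R_0$ a *repeat* if the preceding point $k^-$ of $R_0$ is in the same block and $R_1$ meets $[k^-,k)$. Put

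$$X_K=\#\{\text{repeats in }[1,K]\}+\sum_{k=1}^K[w_k(0)-1]^+.$$

For every initial sequence of labels,

$$J_K\le N_K+X_K,\qquad EX_K=o(\gamma K)\ \text{ uniformly in }K.\tag{18}$$

To see this, let $k_1<k$ be consecutive stations of one block at which $J$ increases. If $R_1$ meets $[k_1,k)$, then $(k_1,k]$ contains a repeat, and the increase at $k$ is at most $1+[w_k(0)-1]^+$. Otherwise the class-2 customer who moved to rank 1 at $k_1$ still has that rank on entering station $k$, so the increase is at most $w_k(0)-1$. The first increase in each block is covered by $N_K$ and the sum in $X_K$. Finally, for each repeat, $k^-$ is a switch from 0 to 1. The bound on $EX_K$ follows from (15) and (3).

Suppose that $x_k\ge0$ vanishes unless $k\in R_0$. Suppose also that it depends only on $g_0(n)$, $s_j(-1)$ and $S_i(n)$ with $n\ge0$, $j\le k$ and $i<k$. The renewal property gives, for $k\le K$,

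$$E[x_kg_K(1)^\alpha]=Ex_k\cdot E\Theta_{K-k}^{\alpha},\qquad \alpha=1,2.\tag{19}$$

Both $X_K$ and $(N_K-1)^+$ are sums of such variables.

Let $\rho\to0$ and $K\to\infty$. By passing to subsequences, it is enough to treat three cases.

**Case 1: $\gamma K\to0$.** Here (11) applies with $m=K$, and $\log K\sim\log\min(K,\rho^{-2})$. Let $A$ be the event that $R_0$ meets $[1,K]$. Let $F\subset A$ be the event that $R_{-1}\cup R_1$ meets $[1,K]$ as well. Then

$$P(A)\sim\frac{\rho^2K}{\kappa\log K},\qquad \gamma K=O(P(A)).$$

On $F$ there is either a switch in $[1,K]$ or a pair of triples in non-adjacent blocks. By (15) and (16), $P(F)\le o(\gamma K)+C(\gamma K)^2=o(P(A))$. Also $E(N_K-1)^+=EN_K-P(A)=o(P(A))$. Indeed, this quantity vanishes for $K\le b$, and for $K>b$ both terms are asymptotic to $\gamma K$ by (11).

By (b), (c) and (18),

$$\big|J_K-\mathbf 1_A\,\eta_0(1)(1-\eta_0(0))\big|\le\mathbf 1_F+(N_K-1)^++X_K.$$

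Multiply by $g_K(1)$ and take expectations. By (19), the last two terms contribute $o(P(A)\theta(K))$. So does the first, by the Cauchy–Schwarz inequality, because (19) and (13) give $E[g_K(1)^2;A]\le CP(A)\theta(K)^2$.

By (6), the first point of $R_0$ equals $k$ with probability $\rho^2q(k-1)$. Thus (17) and (19) yield

$$\Delta_K=\rho^2\sum_{k=1}^Kq(k-1)\theta(K-k)+o(P(A)\theta(K)).$$

Sum by parts, using (11) and the monotonicity of $\theta$. Since $\sum_{j<K}\theta(j)\ge cK\theta(K)$ by (13), we obtain

$$\Delta_K\sim\frac{\rho^2}{\kappa\log\min(K,\rho^{-2})}\sum_{j<K}\theta(j).\tag{20}$$

In the remaining cases $\rho^2K\to\infty$. By (12) and (17), formula (20) is then equivalent to

$$E\Big[\frac{J_K}{\gamma K}\cdot\rho g_K(1)\Big]\to p(1-p).\tag{21}$$

The variables in (21) are uniformly integrable. Indeed, $N_K/(\gamma K)$ is bounded in $L^2$ by (16), $\rho g_K(1)$ is a standard exponential variable, and the contribution of $X_K$ tends to 0 in $L^1$ by (18) and (19).

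**Case 2: $\gamma K\to t\in(0,\infty)$.** Let $J^*_t$ be the current of TASEP started from the Bernoulli($p$) law. This law is invariant, so $EJ^*_t=p(1-p)t$. By Section 4.1, with probability arbitrarily close to 1, $J_K$ is determined by $\eta_0$ and a fixed window up to station $K-h_0$. By (4), $g_K(1)$ is asymptotically independent of these. Hence $(J_K,\rho g_K(1))$ converges in law to $J^*_t$ and an independent standard exponential variable. This proves (21).

**Case 3: $\gamma K\to\infty$.** It suffices to show that $J_K/(\gamma K)\to p(1-p)$ in probability. Theorem 1 alone does not give this, since $K$ may grow arbitrarily fast. We use two classical results on TASEP.

- Under the Bernoulli($p$) law conditioned on a particle at 0, each particle jumps as a Poisson process of rate $1-p$ [14, Chapter VIII].
- If the particles initially occupy exactly the sites $n>x$, and $x/T\to y\in(-1,1)$, then the mean number of particles at sites $n\le0$ at time $T$ is $T(1-y)^2/4+o(T)$ [15].

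Adding a particle at 0 changes the current by at most 1, and the $j$th particle to the right starts near $j/p$. The first result and Chernoff's bound therefore give, for each $\sigma<p(1-p)$,

$$P(J^*_T\le\sigma T)\le Ce^{-cT}.\tag{22}$$

*A variational formula.* We use a representation of the kind developed by Seppäläinen [16]. Let $H_0(0)=0$, $H_0(n)-H_0(n-1)=\eta_0(n)$ and $H_k(n)=H_0(n)+J_k(n)$. Then $H_k$ has increments $\eta_k$. Service $n$ goes to class 1 exactly when such a customer is available, so

$$H_k(n)=\min\{H_k(n-1)+1,\;H_{k-1}(n+w_k(n))\}.$$

A *route* is a finite sequence of steps of the following types:

- $(m,k)\to(m+1,k)$, at cost $1-p$;
- $(m,k)\to(m-1,k)$, at cost $p$;
- $(m,k-1)\to(i,k)$, at cost $p(m-i)$, allowed when $m\ge i+w_k(i)$.

Let $\Gamma_{k,l}(m,n)$ be the least cost of a route from $(m,k)$ to $(n,l)$. With $\bar H_k(n)=H_k(n)-pn$, we have

$$\bar H_l(n)=\min_m\{\bar H_k(m)+\Gamma_{k,l}(m,n)\}.\tag{23}$$

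Indeed, no step increases $\bar H$ by more than its cost, and tracing the recursion backwards gives a route with equality. The tracing terminates because $H_j(i)=H_{j-1}(i)$ whenever $w_j(i)=0$.

Put $p_*=\min(p,1-p)$ and $\ell=\lfloor1/\gamma\rfloor$. A route costs at least $p_*$ times the total distance it travels in rank.

*Upper bound.* Fix an integer $T$ and let $x=\lfloor(1-2p)T\rfloor$. Apply (23) to the initial labels $\mathbf 1\{n>x\}$. For them, $\bar H_0(m)-\bar H_0(x)$ is the cost of moving horizontally from $x$ to $m$, so the minimum is attained at $x$. Hence $\Gamma_{0,T\ell}(x,0)$ equals $px$ plus the number of class-1 customers of rank at most 0 after station $T\ell$. Theorem 1, the uniform integrability supplied by (16) and (18), and the second result above give

$$\lim_{\rho\to0}E\Gamma_{0,T\ell}(x,0)=p(1-2p)T+p^2T+o(T)=p(1-p)T+o(T).$$

Return to Bernoulli labels. Joining $M$ such routes and using $E\bar H_0(m)=0$, we get $EJ_{MT\ell}\le M\,E\Gamma_{0,T\ell}(x,0)$. Since $J_K$ increases with $K$, letting $T\to\infty$ gives

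$$\limsup\frac{EJ_K}{\gamma K}\le p(1-p).\tag{24}$$

*Lower bound.* We use an induction over scales, in the spirit of Blondel, Hilário and Teixeira [17]. For $0<\sigma<1$, define

$$Z_{k,l}(n)=\min_m\Gamma_{k,l}(m,n),\qquad \phi(T,\sigma)=P(Z_{0,T\ell}(0)<\sigma T).$$

On this event, (23) gives $J_{T\ell}<\sigma T+\max_{|m|\le T/p_*}\bar H_0(m)$. By Theorem 1, (22) and Chernoff's bound, for each $\sigma<p(1-p)$,

$$\limsup_{\rho\to0}\phi(T,\sigma)\le Ce^{-cT}.\tag{25}$$

Next we show that, for $\rho$ below a threshold depending only on $p$, and all integers $T\ge1$ and $M\ge3$,

$$\phi\big(MT,\sigma(1-2/M)\big)\le CM^4T^2\big[\phi(T,\sigma)^2+e^{-T}\big].\tag{26}$$

Take a route from station 0 to $(0,MT\ell)$ with cost less than $\sigma(M-2)T$. Cut it into $M$ pieces ending at points $(x_i,iT\ell)$. Then $|x_i|\le MT/p_*$. Call a piece cheap if it costs less than $\sigma T$, and let $i$ and $j$ be the first and last cheap pieces. Pieces $i,\dots,j$ together cost less than $\sigma(j-i-1)T$. Therefore

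$$j-i\ge2,\qquad |x_j-x_i|\le(j-i-1)T/p_*.$$

The condition for a step of the third type is equivalent to $m\ge i$ and $D_{k-1}(m+1)\ge D_k(i-1)$, in the notation of its definition. So the existence of a cheap piece ending at a given point depends only on the stations of that piece and on ranks within $T/p_*+1$ of that point.

Our two events thus lie in a window with $d\le5(j-i-1)T/p_*$, and they are separated by $h=(j-i-1)T\ell$ stations. Since $\rho^2\ell\to\infty$, the error term in (5) is at most $e^{-T}$ for small $\rho$. There are at most $CM^4T^2$ choices of $(i,j,x_i,x_j)$, which proves (26).

Fix a small $\varepsilon>0$ and define

$$\sigma_0=p(1-p)-\varepsilon,\qquad M_j=\lfloor\sqrt{T_j}\rfloor,\qquad T_{j+1}=M_jT_j,\qquad \sigma_{j+1}=\sigma_j(1-2/M_j).$$

Choose $T_0$ large. Then all $\sigma_j\ge p(1-p)-2\varepsilon$, and (25) gives $\phi(T_0,\sigma_0)\le T_0^{-10}$ for all small $\rho$. If $\phi(T_j,\sigma_j)\le T_j^{-10}$, then (26) gives

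$$\phi(T_{j+1},\sigma_{j+1})\le2CT_j^{-16}\le T_{j+1}^{-10}.$$

So the bound holds for all $j$, uniformly in small $\rho$.

Choose $j$ with $T_{j+1}\le K/\ell<T_{j+2}$, and put $M=\lfloor K/(T_j\ell)\rfloor$. Then $j\to\infty$ and $M_j\le M\le T_j^{5/4}$. Costs are nonnegative, so (26) applied to the last $MT_j\ell$ stations gives

$$P\big(Z_{0,K}(0)<\sigma_j(M-2)T_j\big)\le2CT_j^{-13}\to0,$$

where $(M-2)T_j\sim\gamma K$. Finally, (23) implies

$$J_K\ge(1-\varepsilon)Z_{0,K}(0)-\sup_m\big(|\bar H_0(m)|-\varepsilon p_*|m|\big).$$

The supremum is almost surely finite, and its law does not depend on $\rho$ or $K$. Hence $P(J_K<\sigma\gamma K)\to0$ for every $\sigma<p(1-p)$. Together with (24) and $J_K\ge0$, this shows that $J_K/(\gamma K)\to p(1-p)$ in probability. This proves (21) in Case 3.

Formula (20) now holds in all cases. Substituting (12), and applying Little's law to (17), we obtain the main theorem.

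**Theorem 2:** Consider the system of Section 2.1 with $\mu=1$ and fixed $p\in(0,1)$. If $\rho\to0$ and $K\to\infty$ at any relative rate, then

$$W_2-W_1\sim\frac{4\pi}{3\sqrt3}\,\frac{\rho^2}{\log\min(K,\rho^{-2})}\sum_{j=0}^{K-1}\theta(j),$$

where $\theta(j)$ is the mean gap in the three-customer system of Section 3.2. In particular:

(i) If $K\rho^2\to0$, then

$$W_2-W_1\sim\frac{11\sqrt\pi}{9\sqrt3}\,\frac{\rho^2K^{3/2}}{\log K}.$$

(ii) If $K\rho^2\to\infty$, then

$$W_2-W_1\sim\frac{2\pi}{3\sqrt3}\,\frac{K\rho}{\log(1/\rho)}.$$

In case (ii), the mean numbers of class-1 and class-2 customers present, averaged over the $K$ stations, are

$$L_1=\frac{\rho_1}{1-\rho}-\delta,\qquad L_2=\frac{\rho_2}{1-\rho}+\delta,\qquad \delta\sim\frac{2\pi}{3\sqrt3}\,\frac{\rho_1\rho_2}{\log(1/\rho)}.$$

No upper bound is placed on $K$ in (ii). So both $\liminf_{K\to\infty}\Delta_K/K$ and $\limsup_{K\to\infty}\Delta_K/K$ are asymptotic to $\frac{2\pi}{3\sqrt3}\,\rho/\log(1/\rho)$ as $\rho\to0$.

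## 5. Conclusion

Adding up the single-station formulas predicts $W_2-W_1\sim K\rho^2$. By Theorem 2 and (13), the true difference divided by this prediction tends to infinity whenever $\rho\to0$ and $K\to\infty$. When $K\rho^2\to\infty$, non-preemptive priority achieves a fraction asymptotic to $2\pi/(3\sqrt3\log(1/\rho))$ of the preemptive difference. At one station that fraction is $\rho$.

Merging classes, as suggested in [1], extends the result to any fixed number of priorities. Let $0=P_0<P_1<\dots<P_r=1$ be fixed, where $P_i$ is the proportion of customers in classes $1,\dots,i$. The numbers of these customers at the stations evolve as those of class 1 in a two-class system with $p=P_i$. Apply Little's law, (17) and Theorem 2 with $p=P_i$ and with $p=P_{i-1}$, and subtract. For $\rho\to0$ and $K\rho^2\to\infty$, this gives

$$\frac{W_i}{K}=\frac1{1-\rho}+\big(P_{i-1}+P_i-1+o(1)\big)\,\frac{2\pi}{3\sqrt3}\,\frac{\rho}{\log(1/\rho)}.$$

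These are leading-order results in light traffic, and no rate of convergence is claimed. The delay difference per station in a long line at a fixed positive load is not determined here.
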